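\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{cl}[theorem]{Claim}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\lp}{\mathsf{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Approximation Threshold of Multistage Robust Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multistage $k$-robust set cover, the set of possible demands shrinks from day to day while prices rise, and the goal is to minimize the worst-case cost of covering the final demands. For $n$ elements and $m$ sets, Gupta, Nagarajan and Vazirani gave an $O(\log m+\log n)$-approximation that is \emph{thrifty}: it buys sets on only two days.

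We give a thrifty algorithm whose ratio is at most $(1+o(1))\max\{\ln\Delta,\ln f/\ln\ln f\}$ for any number of stages, where $\Delta\le n$ is the largest set size and $f\le m$ is the largest frequency of an element. More precisely, the ratio is $(1+o(1))\rho$, where $\rho$ is the least number $\rho\ge H:=1+\ln\Delta$ with $(\rho^2/H)^\rho\ge f$. When $\rho>H$ and $\Delta$ is at least a fixed power of $\ln f$, we show that this is optimal unless $\mathrm P=\mathrm{NP}$, including the leading constant. We also give an algorithm for set-dependent inflation. Finally, we show that the best thrifty strategy can cost $(\log m)^{1-o(1)}$ times the optimum, which answers a question of Gupta, Nagarajan and Vazirani.
\end{abstract}

\section{Introduction}

This paper studies a covering problem in which demands are revealed by elimination. We are given a set system $(U,\F)$ with $n$ elements and $m$ sets. On each day $t=1,\dots,T$, an adversary narrows the possible demands down to a set $A_t$ of at most $k_t$ elements. We may buy sets on any day, starting with day $0$, but on day $t$ all costs are multiplied by an inflation factor $\lambda_t$. Our purchases must cover $A_T$, and we wish to minimize
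\[
\max_{A_1\supseteq\dots\supseteq A_T,\ |A_t|\le k_t}\ \text{total amount paid on the sequence }(A_1,\dots,A_T).
\]

Gupta, Nagarajan and Vazirani~\cite{GNV} introduced this problem and gave an $O(\log m+\log n)$-approximation. Their algorithm is \emph{thrifty}, meaning that it acts on two days only. The known hardness bound is $\Omega(\log n+\log m/\log\log m)$~\cite{FJMM}. The term $\log n$ is inherited from ordinary set cover. The dependence on $m$ is caused by the uncertainty, and our aim is to determine it.

\medskip\noindent{\bf Our Results.}
Suppose that every set has at most $\Delta$ elements and every element lies in at most $f$ sets. Define
\begin{equation}\label{eq:rho}
H:=1+\ln\Delta,\qquad \rho=\rho(\Delta,f):=\min\{x\ge H:\ x\ln(x^2/H)\ge\ln f\}.
\end{equation}
Our main result is a deterministic thrifty algorithm with ratio $(1+o(1))\rho$, for any number of stages (Theorem~\ref{thm:main}). Since $\rho^2/H\ge\rho$, we have
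\[
\rho\le(1+o(1))\max\Big\{\ln\Delta,\ \frac{\ln f}{\ln\ln f}\Big\}.
\]
In particular the ratio is $O(\log n+\log m/\log\log m)$, which closes the gap left in~\cite{GNV}. On sparse set systems it does not grow with the size of the instance. When $m$ is polynomial in $n$ it is at most $(1+o(1))\ln n$, which is best possible already for ordinary set cover~\cite{Feige,DS}.

The exact form of~\eqref{eq:rho} matters when $f$ is large. If $\ln\Delta=(\ln f)^{\beta+o(1)}$ with $0\le\beta<1$, then
\[
\rho=\frac{1+o(1)}{2-\beta}\cdot\frac{\ln f}{\ln\ln f}.
\]
We show that this whole curve is the true threshold. If $f\ge H^H$ is large and $\Delta\ge(\ln f)^{C}$, for an absolute constant $C$, then a ratio of $(1-\eps)\rho$ would imply $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}). This holds even for $T=1$ and unit costs, and even if the algorithm only has to output its purchases for day $0$.

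We have two further results. First, when each set has its own inflation factors, we obtain the ratio $O(\log\Delta+\min\{T,\log n\}\cdot\log f/\log\log f)$ (Theorem~\ref{thm:nonuniform}). Second, a remark in~\cite{GNV} leaves open whether some thrifty strategy always costs $O(1)$ times the optimum, if computation is free. The answer is no: strategies that act on at most $s$ days can lose a factor of $(\log m)^{1/(s-1)-o(1)}$ (Theorem~\ref{thm:thrift}).

Our algorithm follows the template of~\cite{GNR,GNV}. On day $0$ it covers a ``net'' of elements that are individually expensive, and on one later day it covers what remains. There are two main differences. The analysis replaces the induction over days in~\cite{GNV} by a single random scenario sequence, so that one maximal inequality controls all days and nothing is lost per stage. Also, the algorithm sometimes acts earlier than the day used in~\cite{GNV}, while inflation is still moderate. When it does not, the optimal strategy must act either with little information or under inflation $\rho^{1-o(1)}$. This accounts for one factor $\rho$ in the expression $\rho^2/H$. The other factor, $\rho/H$, is the slack that we can afford in the fractional cost of the net.

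\medskip\noindent{\bf Related Work.}
Dhamdhere et al.~\cite{DGRS} began the study of approximation algorithms for demand-robust covering, with explicitly listed scenarios. Feige et al.~\cite{FJMM} introduced the two-stage $k$-robust model, which is the case $T=1$. Besides the hardness bound above, they gave an $O(\log m\log n)$-approximation. Gupta, Nagarajan and Ravi~\cite{GNR} improved this to $O(\log m+\log n)$, also for set-dependent inflation. The idea of building a hard scenario by randomly rounding a dual solution on the net is theirs.

El Housni and Goyal~\cite{EG} sharpened that argument to an $O(\log m/\log\log m)$-approximation for \emph{fractional} two-stage covering. They bound the fractional cost of the net by this same factor times the optimum, so rounding their solution loses a further factor $\log n$. Taking a union bound only over the constraints that contain a given variable is familiar from the rounding of sparse integer programs; see, e.g.,~\cite{CQ}. Our hardness proof attaches gadgets to Label Cover in the tradition of~\cite{LY,Feige}. The paper~\cite{GNV} also treats Steiner tree, Steiner forest and minimum cut, which we do not consider.

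\medskip\noindent{\bf Notation.}
We write $[r]=\{1,\dots,r\}$ and $\ln^+x=\ln\max\{1,x\}$. Since $\Delta$ and $f$ are upper bounds, we may take $\Delta\ge2$ and $f\ge16$. For $X\subseteq U$ and costs $w:\F\to\mathbb R_{\ge0}$, let $\lp_w(X)$ be the least $w$-cost of a fractional cover of $X$. We omit the subscript for the input costs $c$.

\section{Multistage Robust Set Cover}\label{sec:main}

An instance consists of a set system $(U,\F)$ whose sets cover $U$, costs $c:\F\to\mathbb R_{\ge0}$, integers $n=k_0\ge\dots\ge k_T\ge1$, and factors $1=\lambda_0\le\dots\le\lambda_T$. The adversary reveals the \emph{active} sets $U=A_0\supseteq\dots\supseteq A_T$, with $|A_t|\le k_t$. On day $t$, a \emph{strategy} sees $A_0,\dots,A_t$ and buys sets at the prices $c_t(S):=\lambda_tc(S)$. It must cover $A_T$ in the end. The cost of a strategy is its worst-case total payment, and $\opt$ is the least cost of a strategy. We assume $\opt>0$, since otherwise the free sets cover $U$.

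In~\cite{GNV} the revealed sets have size exactly $k_t$, and the active set is their intersection. The two formulations are equivalent: take intersections in one direction, and pad the sets in the other.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time $(1+o(1))\rho(\Delta,f)$-approximation algorithm for $T$-stage $k$-robust set cover that buys sets on at most two days. The term $o(1)$ is $O(\log\log\rho/\log\rho)$ as $\rho\to\infty$, uniformly in all other parameters.
\end{theorem}

The proof uses only the inequalities $\rho\ge H$ and $\rho\ln(\rho^2/H)\ge\ln f$. Increasing $\rho$ preserves both, so we assume that $\rho$ is an integer larger than a suitable absolute constant. Set
\[
z:=\lceil\ln\rho\rceil,\qquad \eps:=\frac1z,\qquad M:=z^7,\qquad a:=\frac{\rho}{z^9},\qquad R:=\rho\Big(1+\frac{11\ln z}{z}\Big).
\]
Let $\kappa:=\min_{0\le t\le T}\lambda_tk_t\ge1$, and let $j^*$ be a day attaining this minimum. Let $u$ be the last day with $\lambda_u\le a$. For $e\in U$, let $\theta_e$ be the cost of the cheapest set containing $e$. For $\tau\ge0$, define the net $N(\tau):=\{e:\theta_e>\tau\}$, and let $G(\tau)$ be the cost of the greedy cover of $N(\tau)$. The algorithm is as follows.

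\begin{quote}
If $k_u\le M\kappa$, let $t^*:=u$ and choose $\tau\ge0$ to minimize $G(\tau)+\kappa\tau/\rho^2$.

If $k_u>M\kappa$, let $t^*:=j^*$ and choose $\tau\ge0$ to minimize $G(\tau)+\kappa\tau$.

On day $0$, buy the greedy cover of $N(\tau)$.

On day $t^*$, buy the greedy cover of $A_{t^*}\setminus N(\tau)$.
\end{quote}

This strategy is feasible. Both minima are attained in $\{0\}\cup\{\theta_e:e\in U\}$, so the algorithm runs in polynomial time. We use two standard bounds on the greedy algorithm.

\begin{fact}\label{fact:greedy}
The greedy cover of $X\subseteq U$ costs at most $H\cdot\lp(X)$. If $\theta_e\le\tau$ for all $e\in X$, and $\Lambda\ge\lp(X)$ is positive, then it also costs at most $\min\{|X|\tau,\ \Lambda(1+\ln^+(|X|\tau/\Lambda))\}$.
\end{fact}
\begin{proof}
The first bound is Chv\'atal's~\cite{Chvatal}. When $j$ elements remain uncovered, greedy pays at most $\min\{\tau,\Lambda/j\}$ per newly covered element. Its total cost is therefore at most $\int_0^{|X|}\min\{\tau,\Lambda/x\}\,dx$, which gives the second bound.
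\end{proof}

The two branches of the algorithm are handled by the following lemmas.

\begin{lemma}\label{lem:early}
If $k_u\le M\kappa$, then the algorithm pays at most $(1+O(\eps))\rho\cdot\opt$.
\end{lemma}

\begin{lemma}\label{lem:late}
If $k_u>M\kappa$, then some $\tau\ge0$ satisfies $H\cdot\lp(N(\tau))+\kappa\tau\le(R+O(\eps\rho))\cdot\opt$.
\end{lemma}

In the second branch the algorithm pays at most $G(\tau)+\lambda_{j^*}k_{j^*}\tau=G(\tau)+\kappa\tau$, by Fact~\ref{fact:greedy}, and it minimizes this quantity. Hence the two lemmas imply Theorem~\ref{thm:main}. Both rest on a bound for the fractional cost of a net, which we develop next.

\medskip\noindent{\bf Sampling a Scenario Sequence.}
We need a slightly more general setting. A \emph{game on} $N\subseteq U$ is a finite sequence of days, with non-increasing integer bounds $k_t\ge1$ and prices $c_t:\F\to\mathbb R_{\ge0}$. The adversary reveals nested sets $A_t\subseteq N$ with $|A_t|\le k_t$. On day $t$, a \emph{fractional strategy} buys amounts $x_t(S)\ge0$ that depend on the sets revealed so far. It must achieve $\sum_t\sum_{S\ni e}x_t(S)\ge1$ for every $e$ in the last revealed set. For every $N$, days $0,\dots,T$ of our instance form a game on $N$ that has a strategy of cost at most $\opt$.

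For $\sigma>1$, put $\psi(\sigma):=\ln\sigma-1+1/\sigma>0$.

\begin{lemma}\label{lem:sample}
Let $B>0$ and $0<\delta<1$. Let $\mathcal P$ be a finite set of pairs $(\ell,\sigma)$, with $\ell>0$ and $\sigma>1$, such that
\begin{equation}\label{eq:pairs}
f\sum_{(\ell,\sigma)\in\mathcal P}\sigma\exp(-\ell\,\psi(\sigma))<\delta.
\end{equation}
Suppose that a game on $N$ has a fractional strategy of cost at most $B$. Let $w:\F\to\mathbb R_{\ge0}$ be such that, for every day $t$ and every set $S$ meeting $N$, some $(\ell,\sigma)\in\mathcal P$ satisfies
\begin{equation}\label{eq:hyp}
c_t(S)\ge\sigma\,w(S)\qquad\text{and}\qquad(1-\delta)\,k_t\,c_t(S)\ge\ell B.
\end{equation}
Then $\lp_w(N)\le B/(1-\delta)$.
\end{lemma}

\begin{proof}
Let $B':=B/(1-\delta)$, and suppose that $\lp_w(N)>B'$. Normalizing an optimal dual solution gives a probability distribution $\mu$ on $N$ with $\mu(S)\le w(S)/B'$ for all $S$. Draw $e_1,e_2,\dots$ independently from $\mu$, and let the adversary reveal $A_t:=\{e_1,\dots,e_{k_t}\}$. Put $n_t(S):=|\{i\le k_t:e_i\in S\}|$. Call $(t,S)$ \emph{good} if $n_t(S)\le k_tc_t(S)/B'$, and \emph{bad} otherwise.

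Permuting $e_1,\dots,e_{k_t}$ changes neither $n_t(S)$ nor any set revealed up to day $t$. Therefore
\[
\E\big[x_t(S)\,\one\{e_1\in S,\ (t,S)\text{ good}\}\big]
=\E\Big[x_t(S)\,\frac{n_t(S)}{k_t}\,\one\{(t,S)\text{ good}\}\Big]
\le\frac{\E[c_t(S)x_t(S)]}{B'}.
\]
Sum this over $t$ and $S$. The right side becomes at most $B/B'=1-\delta$. The element $e_1$ stays active to the end and must be covered, so the left side becomes at least the probability that all $(t,S)$ with $e_1\in S$ are good. Hence
\begin{equation}\label{eq:bad}
\Pr[\text{some $(t,S)$ with $e_1\in S$ is bad}]\ge\delta.
\end{equation}

Now condition on $e_1$, and fix $S\ni e_1$ and $(\ell,\sigma)\in\mathcal P$. Let $p:=\mu(S)$ and $Y_j:=|\{2\le i\le j:e_i\in S\}|$. Since $1+(\sigma-1)p\le\exp((\sigma-1)p)$, the sequence
\[
Z_j:=\sigma^{Y_j}\exp\big(-(\sigma-1)p(j-1)\big)
\]
is a nonnegative supermartingale with $Z_1=1$. Suppose that $(t,S)$ is bad for a day $t$ on which~\eqref{eq:hyp} holds with this pair. Then $h:=k_tc_t(S)/B'$ satisfies $h\ge\ell$, $h\ge\sigma pk_t$ and $Y_{k_t}>h-1$. Thus
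\[
Z_{k_t}\ge\sigma^{h-1}\exp\big(-(1-1/\sigma)h\big)=\frac{\exp(h\,\psi(\sigma))}{\sigma}\ge\frac{\exp(\ell\,\psi(\sigma))}{\sigma}.
\]
Ville's maximal inequality gives $\Pr[\sup_jZ_j\ge x]\le1/x$. So such a day exists with probability at most $\sigma\exp(-\ell\psi(\sigma))$. Sum over $\mathcal P$ and over the at most $f$ sets containing $e_1$. By~\eqref{eq:pairs}, the result contradicts~\eqref{eq:bad}.
\end{proof}

We apply the lemma to two kinds of days. Given a game on $N$ and a budget $B>0$, call day $t$
\begin{itemize}
\item \emph{wide} if $c_t(S)\ge c(S)$ and $k_tc_t(S)\ge\rho z^4B$ for every $S$ meeting $N$;
\item \emph{steep} if $c_t(S)\ge a\,c(S)$ and $k_tc_t(S)\ge RB$ for every $S$ meeting $N$.
\end{itemize}

\begin{corollary}\label{cor:net}
Suppose that a game on $N$ has a fractional strategy of cost at most $B$.
\begin{itemize}
\item[(a)] If every day is wide, then $\lp(N)\le(1+3\eps)B$.
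\item[(b)] If every day is steep, then $\lp(N)\le(2\eps\rho/H)B$.
\item[(c)] If every day is wide or steep, then $\lp(N)\le\max\{1+3\eps,\ 2\eps\rho/H\}\,B$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $\delta:=\eps$ and the two pairs
\[
(\ell_1,\sigma_1):=(12\rho z^3,\ 1+\eps),\qquad(\ell_2,\sigma_2):=((1-\eps)R,\ \eps a\rho/H).
\]
We first check~\eqref{eq:pairs}. Let $D:=\ln(\rho^2/H)$, so that $z-1\le\ln\rho\le D\le2z$ and $\ln f\le\rho D$. Since $\psi(1+\eps)\ge\eps^2/4$, the first pair contributes at most $2\exp(-\rho z)$. For the second pair, $\ln\sigma_2=D-10\ln z>0$, and
\[
\frac{\ell_2\,\psi(\sigma_2)}{\rho D}\ge\Big(1-\frac1z\Big)\Big(1+\frac{11\ln z}z\Big)\Big(1-\frac{10\ln z+1}{z-1}\Big)=1+(1-o(1))\frac{\ln z}{z}\ge1+\frac2\rho.
\]
So it contributes at most $\exp(\rho D+D-(\rho+2)D)\le1/\rho$. The two contributions add up to less than $\eps$.

Let $w:=c/g$. If $g\ge1+\eps$, then wide days satisfy~\eqref{eq:hyp} with the first pair. If $g\ge\eps\rho/H$, then steep days satisfy it with the second. Lemma~\ref{lem:sample} gives $\lp(N)\le gB/(1-\eps)$. Take $g=1+\eps$ for (a), $g=\eps\rho/H$ for (b), and the larger of the two for (c).
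\end{proof}

\medskip\noindent{\bf Completing the Proof of Lemma~\ref{lem:early}.}
We first show that a set with not many more than $\kappa$ elements has a cheap fractional cover.

\begin{cl}\label{cl:average}
Every nonempty $X\subseteq U$ satisfies $\lp(X)\le\max\{1,|X|/\kappa\}\cdot\opt$.
\end{cl}
\begin{proof}
Let $s:=|X|$ and $s_t:=\min\{s,k_t\}$. List $X$ in a uniformly random order $e_1,\dots,e_s$, and reveal its first $s_t$ elements on day $t$. Let $x_t(S)$ indicate the purchases of an optimal strategy, and define $y_S:=\sum_t(s/s_t)\,\E[x_t(S)]$. Since $s/s_t\le\lambda_t\max\{1,s/\kappa\}$, the vector $y$ has at most the claimed cost. Given the history up to day $t$, the element $e_1$ is uniform among the $s_t$ elements revealed on that day. Moreover, $e_1$ is always covered in the end. So each $e\in X$ satisfies
\[
\frac1s=\Pr[e_1=e]\le\sum_t\sum_{S\ni e}\E\big[x_t(S)\one\{e_1=e\}\big]\le\sum_t\sum_{S\ni e}\frac{\E[x_t(S)]}{s_t}=\frac1s\sum_{S\ni e}y_S.\qedhere
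\]
\end{proof}

Let $\tau_0:=\rho^2\opt/\kappa$. In the game on $N(\tau_0)$ with budget $\opt$, every day is wide, because $k_tc_t(S)\ge\kappa\tau_0=\rho^2\opt$ for each $S$ meeting $N(\tau_0)$. By Corollary~\ref{cor:net}(a), the threshold $\tau$ chosen by the algorithm satisfies
\[
G(\tau)+\kappa\tau/\rho^2\le G(\tau_0)+\opt\le\big((1+3\eps)H+1\big)\opt.
\]
Thus covering the net costs at most $(1+O(\eps))\rho\cdot\opt$, and also $\kappa\tau\le2\rho^3\opt$.

The set $X:=A_u\setminus N(\tau)$ has at most $M\kappa$ elements. By Claim~\ref{cl:average}, we may apply Fact~\ref{fact:greedy} with $\Lambda:=M\cdot\opt$. The payment for $X$ is then at most
\[
\lambda_uM\big(1+\ln(2\rho^3)\big)\opt\le 4zaM\cdot\opt=4\eps\rho\cdot\opt.
\]
This proves Lemma~\ref{lem:early}.\qed

\medskip\noindent{\bf Completing the Proof of Lemma~\ref{lem:late}.}
Every day $t\le u$ has $\lambda_tk_t\ge k_u>\kappa$, so $u<j^*\le T$.

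Suppose first that $H\le\eps\rho$. Let $\tau:=R\cdot\opt/\kappa$, and consider the game on $N(\tau)$ with budget $\opt$. The days $t\le u$ are wide, since $k_u\tau>MR\cdot\opt$. The days $t>u$ are steep. Corollary~\ref{cor:net}(c) gives $H\cdot\lp(N(\tau))\le2\eps\rho\cdot\opt$, as required.

Now suppose that $H>\eps\rho$. The same argument would give a ratio of about $H+R$. To avoid this sum, we charge the net to what the optimum pays up to day $u$, and the term $\kappa\tau$ to what it can pay afterwards. The split depends on the scenario sequence, so the adversary prepares for $z$ possible splits at once.

For $i\in[z]$, let $B_i:=i\eps\cdot\opt$, $\tau_i:=RB_i/\kappa$ and $N_i:=N(\tau_i)$. Let $k':=\lfloor k_u/z\rfloor\ge M\kappa/(2z)$. Among the subsets of $N_i$ with at most $k'$ elements, let $X_i$ maximize $\lp(X_i)$. The set $A:=\bigcup_iX_i$ has at most $k_u$ elements. Reveal it to an optimal strategy on each of the days $1,\dots,u$. Let $B^*\le\opt$ be the amount paid on days $0,\dots,u$, and let $A'\subseteq A$ be the elements still uncovered. Fix $i\in[z]$ with
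\[
\opt-B^*\le B_i\le\opt-B^*+\eps\cdot\opt.
\]

Days $u+1,\dots,T$ form a game on $A'\cap N_i$, in which the rest of the optimal strategy costs at most $B_i$. All these days are steep for the budget $B_i$. Adding the sets already bought to the cover from Corollary~\ref{cor:net}(b), we obtain
\[
\lp(X_i)\le B^*+\lp(A'\cap N_i)\le B:=B^*+(2\eps\rho/H)\cdot\opt.
\]
Note that $B\le3\,\opt$, since $H>\eps\rho$.

Next consider the one-day game on $N_i$ with bound $k'$ and prices $c$. By the choice of $X_i$, it has a fractional strategy of cost at most $B$. Its only day is wide, because
\[
k'\tau_i\ge\frac{M\kappa}{2z}\cdot\frac{R\eps\cdot\opt}{\kappa}=\frac{z^5R}{2}\,\opt\ge\rho z^4B.
\]
Corollary~\ref{cor:net}(a) gives $\lp(N_i)\le(1+3\eps)B$. Using $H\le\rho\le R\le2\rho$, we conclude that
\[
H\cdot\lp(N_i)+\kappa\tau_i\le(1+3\eps)(HB^*+2\eps\rho\cdot\opt)+R(\opt-B^*+\eps\cdot\opt)\le(R+O(\eps\rho))\,\opt.
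\]
This proves Lemma~\ref{lem:late}, and with it Theorem~\ref{thm:main}.\qed

\section{Hardness of Robust Set Cover}\label{sec:hard}

We now show that the function $\rho$ in~\eqref{eq:rho} is the right one. The parameters chosen in Section~\ref{sec:main} are no longer in force.

\begin{theorem}\label{thm:hard}
There is an absolute constant $C$ such that the following holds for every $\eps>0$ and all sufficiently large $f$. Let $\Delta$ satisfy $\Delta\ge(\ln f)^C$ and $H^H\le f$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds the day-$0$ purchases of a $(1-\eps)\rho(\Delta,f)$-approximate strategy on all instances with set sizes at most $\Delta$ and frequencies at most $f$. This holds even for $T=1$ and unit costs.
\end{theorem}

The reduction combines $r$ formulas in one instance. A satisfiable formula creates a scenario that is expensive on day $1$, while the unsatisfiable formulas create none. If exactly one formula is satisfiable, the optimum protects against it on day $0$, and a good strategy cannot afford to protect against all $r$. Its purchases therefore rule out one candidate. The following result shows that this is enough.

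\begin{lemma}[\cite{AA,BKS,Ogihara}]\label{lem:mc}
Suppose that, for some constant $r$, a polynomial-time algorithm maps every list of $r$ Boolean formulas to a vector in $\{0,1\}^r$ that differs from the vector recording which of them are satisfiable. Then $\mathrm P=\mathrm{NP}$.
\end{lemma}

A \emph{Label Cover} instance is a simple bipartite graph $(P,Q,E)$ with a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge $uv$, where $u\in P$ and $v\in Q$. A labeling $\chi$ assigns labels from $\Sigma$ to $P$ and from $\Sigma'$ to $Q$. It satisfies $uv$ if $\pi_{uv}(\chi(u))=\chi(v)$. We use the standard consequence of the PCP theorem and parallel repetition, applied to the clause--variable game of 3SAT-5.

\begin{lemma}[\cite{ALMSS,Raz}; see~\cite{Feige}]\label{lem:lc}
There is an absolute constant $C_1$ such that, for every $0<\eta\le1/2$, SAT has a polynomial-time reduction to Label Cover with the following properties. All vertices of $Q$ have degree $d$, and all vertices of $P$ have degree $d'$. The numbers $d,d',|\Sigma|,|\Sigma'|$ depend only on $\eta$ and are at most $\eta^{-C_1}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most $\eta|E|$ edges.
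\end{lemma}

\noindent{\bf The Construction.}
We may assume that $1/\eps\ge10$ is an integer, and it suffices to rule out the ratio $(1-8\eps)\rho$. Since $H^H\le f$, we have $\rho\ln(\rho^2/H)=\ln f$. So for large $f$, the number $\rho$ is large in terms of $\eps$, and $\rho\le\ln f$. Choose an even integer $L\in[(1-2\eps)\rho,(1-\eps)\rho]$, and set
\[
C:=4+28C_1,\qquad r:=\frac{2L}{\eps^2},\qquad \eta:=L^{-7},\qquad h:=\Big\lfloor\frac{\ln\Delta}{2\ln r}\Big\rfloor,\qquad p:=\frac hr,\qquad q:=\Big(\frac{p\,\eps}{32L}\Big)^L.
\]
Since $2\rho\le r\le L^2\le\rho^2$ and $\Delta\ge\rho^4$, we have $1\le h\le r/2$ and $h\ge H/(16\ln\rho)$.

Given $r$ formulas, apply Lemma~\ref{lem:lc} to each. By taking disjoint copies, we may assume that the $r$ instances have the same vertex sets $P$ and $Q$; their edges may differ. Let $k:=|P|$, so that $kd'=d|Q|$. In each instance, number the neighbors of each $v\in Q$ from $1$ to $d$.

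The elements are the tuples $(i,u,\alpha,Z)$, where $i\in[r]$, $u\in P$, $\alpha\in\Sigma$, and $Z$ is an $h$-subset of $[r]$. Such an element \emph{belongs to} instance $i$. If $u$ is the $j$th neighbor of $v$ in instance $i$, we say that at $v$ the element has \emph{key} $(i,\pi^i_{uv}(\alpha))$ and \emph{port} $j$. There are two kinds of sets, all of cost $1$.
\begin{itemize}
\item For each $i$ and $u$, the \emph{cloud} of $(i,u)$ consists of all elements $(i,u,\cdot,\cdot)$.
\item For each $v\in Q$ and each $g$ in a family $\G$ of maps $[r]\times\Sigma'\to[d]\times[r]$, there is a set $S_{v,g}$. It contains an element $(i,u,\alpha,Z)$ if and only if the element has a key $y$ and a port $j$ at $v$, and $g(y)\in\{j\}\times Z$.
\end{itemize}
We set $T:=1$, $k_1:=k$ and $\lambda_1=\lambda:=L/\eps$.

It remains to choose $\G$. Consider all events of the form
\begin{equation}\label{eq:events}
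\Big\{g:\ \sum_{y\in[r]\times\Sigma'}W_y(g(y))\ge s\Big\},\qquad W_y:[d]\times[r]\to\{0,\dots,L\},\quad s\in\{L/2,L\}.
\end{equation}
There are $\exp(L^{O(1)})$ of them. By random sampling and a union bound, some family $\G$ of size $L^{O(1)}/q$ meets every such event that has probability at least $q$ for a uniformly random $g$. This family does not depend on the formulas, so the reduction is deterministic and runs in polynomial time.

Every set has at most $rd|\Sigma|\,r^h\le L^{2+14C_1}\sqrt\Delta\le\Delta$ elements. Every element lies in at most $1+d'|\G|$ sets. Since $32L/(p\eps)=O_\eps(\rho^2\ln\rho/H)$, the logarithm of this number is at most
\[
(1-\eps)\rho\big(\ln(\rho^2/H)+\ln\ln\rho+O_\eps(1)\big)+O(\ln\rho)\le\rho\ln(\rho^2/H)=\ln f.
\]
Here we used $\ln(\rho^2/H)\ge\ln\rho$. So the instance has the required parameters.

\begin{lemma}\label{lem:no}
Any set of at most $k$ elements that all belong to unsatisfiable instances can be covered by at most $(1+3\eps)k/L$ sets.
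\end{lemma}

\begin{lemma}\label{lem:yes}
If instance $i$ is satisfiable, then every strategy of cost less than $(1-2\eps)\lambda k$ buys at least $\eps k$ clouds of instance $i$ on day $0$.
\end{lemma}

We first deduce Theorem~\ref{thm:hard}. Run the supposed algorithm, let $i'$ be an instance in which it buys the fewest clouds, and output the $i'$th unit vector. Suppose that this is the true satisfiability vector. Buying the $k$ clouds of instance $i'$ on day $0$ and using Lemma~\ref{lem:no} on day $1$ gives
\[
\opt\le k+\lambda(1+3\eps)k/L=(1+4\eps)k/\eps.
\]
Since $(1-8\eps)\rho\le(1-6\eps)L$, the algorithm's purchases extend to a strategy of cost less than $(1-2\eps)\lambda k$. By the choice of $i'$, it buys fewer than $\lambda k/r=\eps k/2$ clouds of instance $i'$ on day $0$. This contradicts Lemma~\ref{lem:yes}. So the output always differs from the satisfiability vector, and Lemma~\ref{lem:mc} gives $\mathrm P=\mathrm{NP}$.

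\begin{proof}[Proof of Lemma~\ref{lem:yes}]
Let $\chi$ satisfy all edges of instance $i$. For $u\in P$, let $F_u$ consist of all elements $(i,u,\chi(u),Z)$. Every set meets at most one $F_u$. This is clear for clouds. For $S_{v,g}$, note that the elements of $\bigcup_uF_u$ that have a key at $v$ all have the same key $(i,\chi(v))$. If $g(i,\chi(v))=(j,x)$, then $S_{v,g}$ meets $F_u$ only for the $j$th neighbor $u$ of $v$, and only in the elements with $x\in Z$.

Consequently, covering $F_u$ without its cloud requires more than $r-h\ge r/2$ sets. Otherwise some $Z$ would avoid all their indices $x$. Fewer than $\lambda k$ sets are bought on day $0$, so fewer than $2\lambda k/r=\eps k$ of the sets $F_u$ are covered in this way. Suppose that fewer than $\eps k$ clouds of instance $i$ are bought. Then more than $(1-2\eps)k$ of the sets $F_u$ contain an uncovered element. The adversary reveals one such element from each. No set contains two of them, so day $1$ costs more than $(1-2\eps)\lambda k$.
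\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
Let $X$ be a set of $\xi k$ elements that belong to unsatisfiable instances, where $\eps/L\le\xi\le1$. We show that some set contains at least $s$ elements of $X$, where $s:=L$ if $\xi\ge\eps$ and $s:=L/2$ otherwise. This suffices. Applying it repeatedly, we use at most $k/L$ sets until fewer than $\eps k$ elements remain, and at most $2\eps k/L$ more until fewer than $\eps k/L$ remain. We cover these last elements one at a time.

We may assume that every cloud contains fewer than $L$ elements of $X$. Let $m_v(y)$ be the number of elements of $X$ that have key $y$ at $v$. Then $\sum_{v,y}m_v(y)=|X|d'=\xi d|Q|$. Put $\gamma:=\xi/(4L)$. Call $y$ \emph{heavy} at $v$ if $m_v(y)>\gamma d$, and \emph{light} otherwise.

\emph{Step 1: at some vertex, many elements have light keys.}
Fix an unsatisfiable instance $i$. Let $K_i$ be the sum of $m_v(y)$ over all $v$ and all keys $y=(i,\cdot)$ that are heavy at $v$. At each $v$ there are at most $L/\gamma$ such keys, since its $d$ neighboring clouds in instance $i$ contain at most $Ld$ elements of $X$.

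Give each $u\in P$ the label $\alpha$ of a uniformly random element of $X$ in the cloud of $(i,u)$. Independently, give each $v\in Q$ the label $b$ of a uniformly random heavy key $(i,b)$. Use arbitrary labels where there is nothing to choose from. Each element counted in $K_i$ is chosen together with its key with probability at least $\gamma/L^2$, and these events are disjoint for a fixed edge. So at least $K_i\gamma/L^2$ edges are satisfied in expectation, and $K_i\le\eta\,d|Q|L^2/\gamma$.

For large $L$ we have $\eta\le\eps^4/(16L^6)\le\xi^2/(8rL^3)$. Hence $\sum_iK_i\le\xi d|Q|/2$. Therefore some $v\in Q$ satisfies
\begin{equation}\label{eq:light}
\sum_{y\text{ light at }v}m_v(y)\ge\xi d/2.
\end{equation}

\emph{Step 2: some set at this vertex contains $s$ elements of $X$.}
Let $g$ be a uniformly random map, and define $S_{v,g}$ by the rule above. Let $W_y$ be the number of elements of $X\cap S_{v,g}$ that have key $y$ at $v$. It is a function of $g(y)$, so the $W_y$ are independent. The elements it counts lie in a single cloud, so $W_y\le L$. Moreover $\E[W_y]=p\,m_v(y)/d$.

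Put $\nu:=p\gamma\le1$. Each light key has $\E[W_y]\le\nu$, and by~\eqref{eq:light} these expectations add up to at least $2L\nu$. So we can greedily form $L$ disjoint groups of keys, each with total expectation in $[\nu,2\nu)$. For a group $J$ we have $\sum_{j=1}^L\sum_{y\in J}\Pr[W_y\ge j]\ge\nu$. Hence some $j_J\in[L]$ satisfies $\sum_{y\in J}\Pr[W_y\ge j_J]\ge\nu2^{-j_J}$, and then
\[
\Pr\Big[\sum_{y\in J}W_y\ge j_J\Big]\ge1-\exp(-\nu2^{-j_J})\ge\nu2^{-j_J-1}.
\]
Take groups one by one until their values $j_J$ add up to at least $s$. This uses at most $s$ groups, whose values add up to at most $2L$. By independence,
\[
\Pr\big[|X\cap S_{v,g}|\ge s\big]\ge\nu^s\,8^{-L}.
\]
If $s=L$, then $\nu\ge p\eps/(4L)$. If $s=L/2$, then $\nu\ge p\eps/(4L^2)\ge(p\eps/(4L))^2$. In both cases the probability is at least $q$. The event has the form~\eqref{eq:events}, so it contains some $g\in\G$.
\end{proof}

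\section{Multistage Robust Set Cover with Non-Uniform Inflation}

We now let each set have arbitrary prices $0\le c_0(S)\le c_1(S)\le\dots\le c_T(S)$.

\begin{theorem}\label{thm:nonuniform}
There is an $O\big(\log\Delta+\min\{T,\log n\}\cdot\frac{\log f}{\log\log f}\big)$-approximation algorithm for $T$-stage $k$-robust set cover with set-dependent inflation.
\end{theorem}

For constant $T$ this has the same order as the ratio in Theorem~\ref{thm:main}. For $T=1$ it improves the $O(\log m+\log n)$ bound of~\cite{GNR}. The choice between the two branches of Section~\ref{sec:main} is now made separately for each set.

\begin{proof}
Let $\mathcal D$ contain, for each $j$, the first day (if any) with $2^j\le k_t<2^{j+1}$. Then $q:=|\mathcal D|\le1+\min\{T,\log_2n\}$. Every day $t$ has a \emph{representative} $t'\in\mathcal D$ with $k_{t'}\le2k_t$ and $c_{t'}\le c_t$. We may assume that $f$ is large. Set
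\[
a:=(\ln f)^{1/3},\qquad \ell_1:=10\ln f,\qquad \ell_2:=\frac{4\ln f}{\ln\ln f}.
\]
We have $\psi(2)>0.19$ and $\ell_2\psi(a)=(4/3-o(1))\ln f$. So the pairs $(\ell_1,2)$ and $(\ell_2,a)$ satisfy~\eqref{eq:pairs} with $\delta=1/2$.

Fix a guess $B>0$. Call an element \emph{cheap} if some set $S$ containing it has $k_tc_t(S)<2\ell_2B$ on some day. Let $N$ consist of the other elements. Call a set $S$ \emph{flat} if on some day both $c_t(S)<a\,c_0(S)$ and $k_tc_t(S)<2\ell_1B$. Define $w(S):=c_0(S)/a$ for flat sets, and $w(S):=c_0(S)/2$ for the rest.

Let $S$ meet $N$, so that $k_tc_t(S)\ge2\ell_2B$ on every day. If $S$ is flat or $c_t(S)\ge a\,c_0(S)$, then~\eqref{eq:hyp} holds with $(\ell_2,a)$. Otherwise $k_tc_t(S)\ge2\ell_1B$, and~\eqref{eq:hyp} holds with $(\ell_1,2)$. Hence Lemma~\ref{lem:sample} gives $\lp_w(N)\le2B$ whenever $B\ge\opt$.

The algorithm starts with $B=\max_e\min_{S\ni e}c_0(S)$, which lies in $[\opt/n,\opt]$, and doubles $B$ until $\lp_w(N)\le2B$. It stops with $B\le2\,\opt$. Let $x$ be an optimal solution of this LP. The elements are covered in three groups.
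\begin{enumerate}
\item Assign each cheap element to the representative $t$ of a day that makes it cheap. If it is active on day $t$, cover it at a price of at most $4\ell_2B/k_t$. The total cost is at most $4q\ell_2B$.

\item On day $0$, greedily cover the elements of $N$ to which the non-flat sets give $x$-weight at least $1/2$. Their fractional $c_0$-cost is at most $8B$, so we pay at most $8HB$.

\item Assign each flat set to the representative $t$ of a day that makes it flat. Then $c_t(S)\le a^2w(S)$ and $c_t(S)\le4\ell_1B/k_t$. Assign each remaining element to a day $t\in\mathcal D$ whose flat sets give it $x$-weight at least $1/(2q)$. Scaling $x$ by $2q$ shows that the elements assigned to the days $t$ have fractional $c_t$-costs $\Lambda_t$ with $\sum_t\Lambda_t\le4qa^2B$. On day $t$, greedily cover those that are active. By Fact~\ref{fact:greedy} with $\Lambda=\Lambda_t+B$, this costs at most $(\Lambda_t+B)(1+\ln(4\ell_1))$. The total is $O(qa^2\log\log f)\,B=O(q\ell_2)\,B$.
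\end{enumerate}
Altogether we pay $O(H+q\ell_2)\cdot\opt$.
\end{proof}

\appendix
\section{A Bad Example for Thrifty Strategies}

The following bound needs no complexity assumption. It applies even to strategies that choose adaptively the days on which they act. For $s=2$, it shows that the dependence on $m$ in Theorem~\ref{thm:main} is nearly forced by thriftiness alone.

\begin{theorem}\label{thm:thrift}
For every $s\ge2$ there are instances with uniform inflation, $m$ arbitrarily large and $\log n=O((\log\log m)^2)$ with the following property. Every strategy that buys sets on at most $s$ days of each scenario sequence costs
\[
\Omega\bigg(\frac{(\log m)^{1/(s-1)}}{(\log\log m)^4}\bigg)\cdot\opt.
\]
\end{theorem}

\begin{proof}
Take a large integer $r$, and set $K:=2^r$, $T:=r(s-1)+1$ and $L:=2^T$. For $t\in[T]$, let $g_t:=(2K)^{T-t}$ and $b_t:=Lg_t$. Let $b_0:=KL(2K)^T$. Define $\lambda_t:=K^t$ and $k_t:=Tb_t+1$.

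The universe consists of one special element and $T$ parts $P_1,\dots,P_T$, each a row of $b_0$ elements. The special element lies only in a singleton set of cost $1$. Part $P_t$ is divided into consecutive \emph{groups} of $g_t$ elements. Every nonempty subset of $P_t$ with at most $L$ elements, all from different groups, is a set of cost $1/(\lambda_tg_t)$.

Any $b_t$ elements of $P_t$ can be covered by $g_t$ sets: list them in order and deal them cyclically into $g_t$ piles. So on day $t$ the active elements of $P_t$ can be covered for at most $T+1$. Covering the special element on day $0$, we get $\opt\le1+T(T+1)\le2T^2$.

Now suppose that a strategy acts on at most $s$ days and costs less than $K$. The adversary keeps the special element active, which forces the strategy to act on day $0$. On day $u$ it also keeps one interval of length $b_u$ active in each part. It obtains this interval by splitting the previous one into equal pieces and choosing a piece whose covered fraction is smallest. Thus the covered fraction of the active interval rises only through purchases, and it must reach $1$ in each part.

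On day $u$, a set of $P_t$ contains at most $\min\{L,\max\{1,b_u/g_t\}\}$ of the $b_u$ active elements. So raising the covered fraction in $P_t$ by $x$ costs at least $x$ times
\[
K2^t\ \ \text{if }u=0,\qquad 2^{t-u}\ \ \text{if }1\le u\le t,\qquad\min\{L2^{t-u},K^{u-t}\}\ \ \text{if }u>t.
\]
For each $t$, the strategy must act on a day $u$ for which this rate is below $K$. Such a day has $u\ge1$, and satisfies
\[
0\le t-u<r\qquad\text{or}\qquad u-t>T-r.
\]
We then say that $u$ \emph{serves} $t$. Let $u^*$ be the last day on which the strategy acts. Since $T$ is served, $u^*>T-r$. Consider the $T-r$ indices $t=u^*-(T-r),\dots,u^*-1$, which all lie in $[T]$. None is served by day $0$ or day $u^*$, and no day $u\le u^*$ serves one through the second condition. The at most $s-2$ other days of action serve at most $r(s-2)=T-r-1$ of them. This is a contradiction.

Hence every such strategy costs at least $K\ge(K/(2T^2))\cdot\opt$. Finally, $\log n=O(T^2)$ and $2^L\le m\le(n+1)^L$. So $T\le\log_2\log_2m$ and $K=(L/2)^{1/(s-1)}=\Omega\big((\log m)^{1/(s-1)}/T^2\big)$, which gives the theorem.
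\end{proof}

\end{document}
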